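# How Much Deadline Advantage Does a Flow Need on a Long Path?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deadline scheduler can favor a flow without giving it strict priority. We ask how large the advantage must be to keep delays from accumulating, and what happens when it falls short. We consider fluid leaky-bucket traffic on a path of $H$ identical, underloaded links, each with its own cross flow. The worst-case delay is bounded in $H$ if and only if the advantage is at least the cross traffic burst divided by the capacity that the favored flow leaves unused. Below this value, delay and backlog grow linearly. We determine the slope within a factor of 7 for all parameters, and exactly in two limits. Convolving per-link service curves can overestimate it by an arbitrarily large factor. For arbitrarily dependent cross flows with exponentially bounded burstiness, the critical advantage is logarithmic in $H$, and we find its leading constant.

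## I. Introduction

The deadlines that a single link can support have long been known exactly [3], but the effect of a short deadline over many links is much less clear. Take a through flow of rate $r$ that crosses $H$ links of unit capacity. At each link it meets a cross flow with burst $\sigma$ and rate $\rho$, where $r+\rho<1$, and its deadline is shorter than that of the cross flow by $\delta>0$. This is a $\Delta$-scheduler with $\Delta=-\delta$. Let $\lambda$ be the worst-case delay per link as $H\to\infty$. The bounds of Ghiassi-Farrokhfal, Liebeherr, and Burchard [1] determine $\lambda$ for $\Delta\ge0$. For $\Delta=-\delta$, they give

$$[\sigma-\delta]_+\le\lambda\le[\sigma-\rho\delta]_+ ,$$

where $[x]_+=\max\{x,0\}$. The gap is attributed there to a relaxation of the service curve. Without the relaxation, the service curve of [2] gives

$$\lambda\le U:=[\sigma-(1-r)\delta]_+ ,$$

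which is the exact worst-case delay of a constant-rate flow at one link. For $\sigma\le\delta<\sigma/(1-r)$, these bounds do not tell whether delay accumulates at all. How much advantage, then, does a flow need?

This paper shows that the critical advantage is

$$\delta^*=\frac{\sigma}{1-r},$$

regardless of the rate of the cross traffic. It also shows that below $\delta^*$ the per-link worst cases do not, in general, add up. For fluid traffic on such a path, we prove the following.

- For all $0<\delta<\delta^*$, we have $\Lambda/7\le\lambda\le7\Lambda$, where
$$\Lambda=U\min\{1,\chi_1+\chi_2\},\qquad \chi_1=\frac{U}{r(1-r)\sigma},\qquad \chi_2=\frac{\rho}{(1-r)^2}. \tag{1}$$
- If $\rho>(1-r)/2$, then $\lambda/U\to1/(2-r)$ as $\delta\uparrow\delta^*$.
- If $\sigma\le\delta<\delta^*$ and $\delta>r\delta^*$, then
$$\lim_{\rho\downarrow0}\lambda=\max_{k=1,2,\dots}\Big\{\frac{U}{rk}-\frac{(1-r)\sigma}{rk^2}\Big\}. \tag{2}$$
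- If the cross flows instead have exponentially bounded burstiness with decay rate $\alpha$ and arbitrary dependence, the critical advantage is $\ln H/(\alpha(1-r))$ to leading order. Above it, delay is bounded with high probability. Below it, delay can be of order $H\log H$.

Service curve bounds are known to be loose in other settings, notably blind multiplexing [6] and FIFO tandems [7]. For FIFO, exact delays can be computed by programs of exponential size [8], and cheaper bounds continue to improve [9], [10]. These works do not treat a deadline advantage. On our path, a FIFO analysis obtains the correct slope [1], whereas for $\Delta<0$ the slope itself can be wrong by any factor. Statistical delays of order $H\log H$ appear as upper bounds in [11], and as lower bounds in [12] for packets that keep their size along a path. We locate the advantage at which this growth disappears.

Our lower bounds use patterns of bursts that travel backward through the flow from link to link. Our upper bounds account for the cross traffic that is needed to sustain any such pattern.

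Sec. II sets up the model. Sec. III gives a description of the path that replaces the network service curve. We derive upper bounds in Sec. IV and matching lower bounds in Sec. V. Sec. VI treats statistical traffic, Sec. VII gives an example, and Sec. VIII concludes.

## II. Network Calculus Framework

### A. Traffic and Schedulers

Traffic is fluid, and is measured in units of transmission time, so that each link (node) has capacity 1. The through flow has envelope $\sigma_0+rt$. Let $X_h[s,t]$ be the cross traffic arriving to node $h$ in $[s,t]$, with $X_h[s,t]=0$ for $s>t$. Cross traffic starts at a finite time and, except in Sec. VI, satisfies $X_h[s,t]\le\sigma+\rho(t-s)$ for $s\le t$. We assume that $r,\rho,\sigma,\delta>0$ and

$$\eta:=1-r-\rho>0 .$$

Let $A_0$ be the cumulative arrivals of the through flow and $A_h$ its departures from node $h$, all left-continuous. Bit $x$ passes the corresponding point at time $a_h(x)=\inf\{t:A_h(t)>x\}$. Thus $a_h(x)\ge s$ if and only if $A_h(s)\le x$.

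Bit $x$ yields to earlier bits of its own flow and to cross traffic that arrived at least $\delta$ before it. The workload formula for a work-conserving link, applied to this traffic, gives

$$a_h(x)=\max_{y\le x,\ s\le a_{h-1}(y)}\big\{s+x-y+X_h[s,\,a_{h-1}(x)-\delta]\big\}. \tag{3}$$

The maximum is attained with $y=A_{h-1}(s)$. The recursion commutes with time shifts and is *monotone*: later arrivals or additional cross traffic can only postpone departures.

For a maximizer $(y,s)$, for $t=a_{h-1}(x)$, and for any $0<r'<1$, we can rewrite Eq. (3) as

$$a_h(x)=r'\Big(s+\frac{x-y}{r'}\Big)+(1-r')t+\big(X_h[s,t-\delta]-(1-r')(t-s)\big). \tag{4}$$

Hence, for $x'=y$ or $x'=x$,

$$a_h(x)\le a_{h-1}(x')+\frac{x-x'}{r'}+\ell_h(t),\qquad \ell_h(t):=\sup_{s\le t}\{X_h[s,t-\delta]-(1-r')(t-s)\}. \tag{5}$$

For $r'=r$ we have $\ell_h\le U$, so the node is a latency-rate server [4].

### B. Delay per Link

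Let $W_H$ and $B_H$ be the worst-case end-to-end delay and backlog of the through flow. The *reference flow* has $a_0(x)=x/r$ for all real $x$. We write $w_h(x)=a_h(x)-x/r$ for its delay, and $V_H$ for the supremum of $w_H(x)$ over all bits and all cross traffic.

**Lemma 1.** *We have $V_H\le W_H\le V_H+\sigma_0/r$ and $rV_H\le B_H\le rV_H+\sigma_0$. Moreover, $V_1=U$, $V_H\le HU$, and*

$$\lambda:=\lim_{H\to\infty}\frac{W_H}{H}=\inf_{n\ge1}\frac{V_n}{n}.$$

*Proof.* Bits of the reference flow that precede all cross traffic can be deleted without effect. This gives the two lower bounds.

For a general through flow and any $t$, the envelope implies that $a_0(x)\le t+(\sigma_0+x-A_0(t))/r$ for all $x<A_0(t)$. By monotonicity, these bits satisfy

$$a_H(x)\le t+(\sigma_0+x-A_0(t))/r+V_H .$$

Letting $t\downarrow a_0(x)$ bounds the delay. Taking $x=A_H(t)$, so that $a_H(x)\ge t$, bounds the backlog.

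Monotonicity also gives $V_{m+n}\le V_m+V_n$, and Fekete's lemma gives the limit. Eq. (5) shows that $V_1\le U$. A burst $\sigma$ at time $0$ delays bit $r\delta$ by $U$. ∎

### C. Service Curves

No choice of per-node service curves improves on the slope $U$. Let $\mathcal S_1,\dots,\mathcal S_H$ be nondecreasing service curves that are valid for all admissible traffic, and let $0\le U'<U$. Since $V_1=U$, the standard delay bound [5] shows that $\mathcal S_h(t_h+U')<rt_h$ for some $t_h>0$. With $t=\sum_h t_h$, it follows that

$$\mathcal S_1*\dots*\mathcal S_H\,(t+HU')<rt .$$

The delay bound obtained from the min-plus convolution is therefore at least $HU$.

## III. Networks of $\Delta$-Schedulers with $\Delta<0$

In Secs. III–V we assume that $\delta<\delta^*$ and work with the reference flow. Set

$$R=1-\rho,\qquad \beta=\frac{\sigma-\rho\delta}{R}>0,\qquad \kappa=\frac{\eta}{r},\qquad \nu=\frac Ur .$$

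Note that $1+\kappa=R/r$ and $(1+\kappa)\beta-\kappa\delta=\nu$.

**Theorem 1 (Staircase Description).** *Consider $n$ nodes with a finite total amount of cross traffic. There is a nondecreasing, left-continuous function $\xi$ on $\mathbb R$ such that $v(u)=u-\kappa\xi(u)$ is nonnegative and attains its maximum. There are also finitely many "pushes" $j$, each assigned to a node and described by numbers $s_j,p_j,z_j\in\mathbb R$, $\iota_j\in[0,\delta]$, and $\beta_j\in(0,\beta]$, with the following properties.*

- *(S1) $w_n(x)\le\max v$ for all $x$.*
- *(S2) The set $\{v>0\}$ is a disjoint union of measurable sets $J_j\subset(p_j+\iota_j,\,p_j+\beta_j]$, and $\xi=z_j$ on $J_j$.*
- *(S3) $\xi(p_j)\le z_j-\delta+\iota_j=s_j-p_j$.*
- *(S4) The pushes of one node whose times $s_j$ lie in an interval of length $\Theta$ satisfy $\sum\beta_j\le\beta+\rho\Theta/R$.*

One may picture the flow on a link of rate $R$, where $\xi(u)$ is the busy time that has elapsed when the idle time reaches $u$. A push is a burst of size $\beta_j$ at time $s_j$. During the next $\delta$ time units it loses $\iota_j$ to gaps in the flow, and only the remainder delays the flow. A service curve does not record these gaps. From (S2) and (S3) we obtain

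$$u+\xi(u)-\beta\le s_j+\delta\le u+\xi(u),\qquad u\in J_j. \tag{6}$$

*Proof.* We construct the pushes node by node. Let $\psi_h(z)$ be the maximum of $\kappa z$ and of all $p_j+\beta_j$ for which $z_j\le z$ and $j$ belongs to one of the first $h$ nodes. We show by induction that

$$a_h(Rz)\le z+\psi_h(z). \tag{7}$$

For $h=0$ this is an equality.

Fill in the jumps of the graph of $\psi_{h-1}$ with vertical segments. For each time $s$, the resulting curve contains exactly one point $(s-I(s),I(s))$ whose coordinates sum to $s$. Both coordinates are continuous and nondecreasing in $s$.

Put $e(s,t)=X_h[s,t]-\rho(t-s)$. Maximizing $RI(s)+e(s,t)$ over $s\le t$ is the same as maximizing

$$\Gamma(s)=RI(s)+\rho s-X_h(-\infty,s).$$

This function is upper semicontinuous and tends to $-\infty$ as $s\to-\infty$, so there is a last maximizer $s(t)$. For $s$ in the range of $s(\cdot)$, let $e^*(s)=\sup\{e(s,t):s(t)=s\}\le\sigma$.

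If $s<s'$ both lie in this range, then $\Gamma(s')\ge\Gamma(s)$. Every $t$ with $s(t)=s$ is therefore smaller than $s'$, and

$$e^*(s)\le X_h[s,s').$$

Thus only finitely many points of the range have $e^*(s)>\rho\delta$. These are the times $s_j$ of node $h$. We set

$$\beta_j=\frac{e^*(s_j)-\rho\delta}{R},\quad p_j=I(s_j),\quad \iota_j=I(s_j+\delta)-p_j,\quad z_j=s_j+\delta-I(s_j+\delta).$$

For a group of these times with first element $s$ and last element $s'$,

$$\sum e^*(s_j)\le X_h[s,s')+\sup_{t\ge s'}e(s',t)\le\sigma+\rho(s'-s),$$

which gives (S4).

Now let $x=Rz$ and $t=z+\psi_{h-1}(z)$, so that $I(t)=t-z$. By the inductive hypothesis, a pair $(y,s)$ in Eq. (3) satisfies $s\le t$ and $y\ge R(s-I(s))$. Its value is therefore at most

$$\rho s+R(z+I(s))+X_h[s,t-\delta].$$

If $s>t-\delta$, this is at most $t$. Otherwise, with $\bar s=s(t-\delta)$, it is at most

$$\rho t+R(z+I(\bar s))+e^*(\bar s)-\rho\delta .$$

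This is again at most $t$, unless $\bar s$ is one of the $s_j$. In that case it equals $\rho t+R(z+p_j+\beta_j)$, and $s_j+\delta\le t$ implies $z_j\le z$. Since $\rho+R=1$, Eq. (7) follows.

Let $\xi_h(u)=\min\{z:\psi_h(z)\ge u\}$ and $\xi=\xi_n$. Then $\xi(u)$ is the minimum of $u/\kappa$ and of all $z_j$ with $p_j+\beta_j\ge u$. The function $v$ is nonnegative, upper semicontinuous, and zero outside a bounded set. By Eq. (7),

$$w_n(Rz)\le\psi_n(z)-\kappa z\le v(\psi_n(z)),$$

which is (S1).

For a push at node $h$, the points $(s_j-p_j,p_j)$ and $(z_j,p_j+\iota_j)$ lie on the filled graph of $\psi_{h-1}$. This gives (S3), and also $\xi_{h-1}(p_j+\iota_j)\le z_j$. If $v(u)>0$, assign $u$ to the first push, in order of construction, with $z_j=\xi(u)$ and $p_j+\beta_j\ge u$. If that push belongs to node $h$, then $\xi_{h-1}(u)>z_j$, and hence $u>p_j+\iota_j$. This proves (S2). ∎

## IV. Backlog and Delay Bounds

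By Lemma 1, the backlog per link is $r\lambda$, so it suffices to bound $\lambda$.

**Theorem 2 (Upper Bounds).** *Let $0<\delta<\delta^*$.*

*(a) With $\Lambda$ as in Eq. (1), $\lambda\le7\Lambda$.*

*(b) For fixed $\sigma,r,\rho$, we have $\limsup_{\delta\uparrow\delta^*}\lambda/U\le1/(2-r)$.*

*(c) For fixed $\sigma,r,\delta$ with $\delta\ge\sigma$ and $\delta>r\delta^*$, the right-hand side of Eq. (2) is an upper bound for $\limsup_{\rho\downarrow0}\lambda$.*

By (a), the ratio $U/\lambda$ is unbounded. By (b), service curves lose asymptotically at least a factor $2-r$ at the critical advantage, at every load below one. The second condition in (c) follows from the first when $r<1/2$.

*Proof of (a).* Since $\lambda\le U$, we may assume that $\chi_1+\chi_2<1/7$ and $\lambda>0$. Then $\rho<(1-r)/7$, so that $\eta>\frac67(1-r)$ and $\beta>\frac67\sigma$. Let $q=\lfloor\beta/\nu\rfloor$. Since $\beta/\nu>6/(7(1-r)\chi_1)>6$, we have

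$$q\ge6,\qquad \frac1q\le\Big(\frac76\Big)^2(1-r)\chi_1 . \tag{8}$$

Take $n=\lfloor2q\nu/\lambda\rfloor+1$. Then $n\le(2q+1)\nu/\lambda$, because $\lambda\le\nu$. Since $V_n\ge n\lambda$, some scenario delays a bit by more than $2q\nu$. Discard the cross traffic that arrives after this bit departs, and apply Theorem 1. Let $v^*=v(u^*)>2q\nu$ be the maximum of $v$.

For $u\in J_j$, put $g(u)=\beta-\iota_j>0$. Since $u-\beta\le p_j$, (S3) gives

$$v(u)-v(u-\beta)\le\beta-\kappa(\delta-\iota_j)=\nu-\kappa g(u). \tag{9}$$

By (S2), for nonempty $J_j$,

$$\int_{J_j}\frac{du}{g(u)}\le\frac{\beta_j-\iota_j}{\beta-\iota_j}\le\frac{\beta_j}{\beta}. \tag{10}$$

The first inequality will force $g$ to be small, and the second will then require many pushes.

For $0\le\zeta<q\nu$, let $u_i=u^*-\zeta-i\beta$. As $\xi$ is nondecreasing, $v(u_0)\ge v^*-\zeta$. By Eq. (9) and induction, $v(u_i)\ge v^*-\zeta-i\nu>0$ for $i\le q$. Summing Eq. (9) and using $v(u_q)\le v^*$, we get $\kappa\sum_{i=0}^{q-1}g(u_i)\le q\nu+\zeta$. The Cauchy–Schwarz inequality gives

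$$\sum_{i=0}^{q-1}\frac1{g(u_i)}\ge\frac{\kappa q^2}{q\nu+\zeta}.$$

As $\zeta$ varies, $u_0,\dots,u_{q-1}$ sweep out disjoint intervals, because $q\nu\le\beta$. Let $E$ be their union. Integrating over $\zeta$ and using Eq. (10), we find

$$\kappa q^2\ln2\le\sum_{j:\,J_j\cap E\ne\emptyset}\frac{\beta_j}{\beta}.$$

On $E$, the variable $u$ varies by at most $q\beta$, and $v(u)$ by at most $2\beta$. Also, $u+\xi(u)=((1+\kappa)u-v(u))/\kappa$. By Eq. (6), the times $s_j$ in the last sum lie in an interval of length

$$\beta+\frac{(1+\kappa)q\beta+2\beta}{\kappa}\le\frac{(q+2)\beta R}{\eta}.$$

Applying (S4) at each node yields $\kappa q^2\ln2\le n\,(1+(q+2)\rho/\eta)$. With the bound on $n$ and Eq. (8), we conclude that

$$\frac\lambda U\le\frac{2q+1}{q\ln2}\Big(\frac1{\eta q}+\frac{q+2}{q}\,\frac{\rho}{\eta^2}\Big)\le\frac{13}{6\ln2}\Big(\frac76\Big)^2\Big(\frac76\chi_1+\frac43\chi_2\Big)\le7(\chi_1+\chi_2).\qquad∎$$

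*Proof of (b).* Fix $n$. Constants in $O(\cdot)$ depend only on $n$ and $\eta$. Consider any scenario on $n$ nodes, and say that node $h$ *delays* $x$ if $a_h(x)>a_{h-1}(x)=:t$.

In that case, take a maximizer in Eq. (3) with $y=A_{h-1}(s)$. As $A_{h-1}$ has rate at most 1, we have $s+x-y\le t$. Cross traffic must therefore contribute, and $\tau:=t-\delta-s\ge0$. Eq. (4) with $r'=r$ reads

$$w_h(x)=r\,(s-y/r)+(1-r)\,w_{h-1}(x)+D, \tag{11}$$

where $D=X_h[s,s+\tau]-(1-r)(\delta+\tau)\le U-\eta\tau$. Here $0\le s-y/r\le w_{h-1}(y)$, and all delays lie in $[0,nU]$. Thus $D\ge-nU$, and it follows that

$$\tau=O(U),\quad X_h[s,s+\tau]\ge\sigma-O(U),\quad s=\frac xr-\delta+O(U),\quad \frac yr=\frac xr-\delta+O(U). \tag{12}$$

Starting from any bit $x_n$, we define random bits $x_{n-1},\dots,x_0$. Each node has an independent coin that shows heads with probability $r$. If node $h$ delays $x_h$ and its coin shows heads, we *move* to the corresponding $x_{h-1}=y$. Otherwise $x_{h-1}=x_h$. Let $N$ be the total number of moves. Eq. (11) gives

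$$w_n(x_n)\le U\sum_h\mathsf P(\text{node }h\text{ delays }x_h)=\frac Ur\,\mathsf EN .$$

Call an integer $j$ *active* at node $h$ if, with positive probability, $x_h$ is reached by $j$ moves and is delayed by node $h$. By Eq. (12), an amount $\sigma-O(U)$ of cross traffic then arrives to that node within $O(U)$ of the time $x_n/r-(j+1)\delta$. For small $U$, two consecutive active integers would force $2\sigma\le\sigma+\rho\delta+O(U)$. This is impossible, since $\rho\delta^*<\sigma$.

Consider a counter that starts at $0$ and runs through $h=n,\dots,1$. It increases by one whenever its value is active at $h$ and the coin of node $h$ shows heads. By induction, it is never below the number of moves made so far. Hence $\mathsf EN/r\le\sum_hP_h$, where $P_h$ is the probability that the counter is active at node $h$.

We bound this sum using the entropy of the counter. Let $\pi$ be its distribution before step $h$, and let $\mathcal H$ be the binary entropy function. The pairs $\{j,j+1\}$ with $j$ active are disjoint. The step therefore changes the entropy by

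$$\sum_{j\text{ active}}(\pi_j+\pi_{j+1})\,\phi\Big(\frac{\pi_j}{\pi_j+\pi_{j+1}}\Big),\qquad \phi(z)=\mathcal H((1-r)z)-\mathcal H(z).$$

The function $\phi$ vanishes at $0$ and at $z^*=1/(2-r)$, and

$$\phi''(z)=\frac1{z(1-z)}-\frac{1-r}{z(1-(1-r)z)}>0 .$$

Thus $\phi(z)\ge\phi'(z^*)(z-z^*)$ with $\phi'(z^*)>0$, and the change in entropy is at least $\phi'(z^*)(P_h-z^*)$. The entropy starts at $0$ and never exceeds $\ln(n+1)$. For all sufficiently small $U$, we obtain

$$\lambda\le\frac{V_n}{n}\le U\Big(\frac1{2-r}+\frac{\ln(n+1)}{n\,\phi'(z^*)}\Big).$$

Let $\delta\uparrow\delta^*$, and then $n\to\infty$. ∎

*Proof of (c).* For small $\rho$, the assumptions give $b:=\delta-\beta\ge0$ and $\beta\le\kappa\delta$. Let

$$G(g)=\frac{g(\nu-\kappa g)}{\beta}=g-\frac{\kappa g(b+g)}{\beta},\qquad \mu=\max_{k\ge1}G(\beta/k)\in(0,\beta).$$

As $\rho\downarrow0$, $\mu$ tends to the right-hand side of Eq. (2). Let $0<g_-\le g_+$ be the roots of $G=\mu$. For $g>0$, define

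$$f(g)=\frac{g-\mu}{\kappa(b+g)}=\frac g\beta-\frac{(g-g_-)(g-g_+)}{\beta(b+g)},\qquad d=\frac{f(\beta)}{\beta},\qquad F(g)=\max\{f(g),dg\}.$$

The function $f$ is concave, and $0<d\le1/\beta$. We claim that $F$ is dual feasible in the sense of bin packing [14], that is,

$$\sum_ig_i\le\beta\quad\Longrightarrow\quad\sum_iF(g_i)\le1. \tag{13}$$

Suppose that $l$ of the $g_i$ have $F(g_i)=f(g_i)$, and let $\bar g$ be their mean. The case $l=0$ is immediate. Otherwise, concavity gives

$$\sum_iF(g_i)\le l\,(f(\bar g)-d\bar g)+d\beta .$$

If $\bar g\notin(g_-,g_+)$, then $f(\bar g)\le\bar g/\beta$, and Eq. (13) follows from $l\bar g\le\beta$.

Now let $\bar g\in(g_-,g_+)$. This interval contains no point $\beta/k$, and its midpoint $\nu/(2\kappa)$ is at most $\beta/2$. Hence $\beta/(k+1)\le g_-<g_+\le\beta/k$ for some $k\ge2$, and $l\le k$. Using $b+g_+\ge\delta g_+/\beta$, we have

$$\frac{g_+-g_-}{b+g_+}\le\frac\beta\delta\,\frac1{k+1}\le\frac\beta\delta\,\frac{k-1}{k+1}\le\frac{(\beta-g_-)(\beta-g_+)}{\beta\delta}.$$

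This says that $f'(g_+)\ge d$. We may therefore replace $\bar g$ by $g_+$ in the upper bound. Since $f(g_+)=g_+/\beta$ and $lg_+\le\beta$, Eq. (13) holds.

Next, apply Theorem 1 to any scenario on $n$ nodes with finite cross traffic, and suppose that $v^*=v(u^*)=\max v>0$. Let $u_0$ be the last zero of $v$ below $u^*$. Let $g_j$ be the measure of $J_j\cap(u_0,u^*]$, and keep only the pushes with $g_j>0$. Then $\sum g_j=u^*-u_0$ and $g_j+\iota_j\le\beta_j$. We have

$$g_j-\frac\mu\beta\,\beta_j\le g_j-\frac\mu\beta(g_j+\iota_j)\le\kappa F(g_j)(\delta-\iota_j). \tag{14}$$

Indeed, the last inequality is affine in $\iota_j$. It holds at $\iota_j=0$ because $F(g)\ge dg$, and at $\iota_j=\beta-g_j$ because $F\ge f$.

Associate with push $j$ the interval $Z_j=(z_j-\delta+\iota_j,\,z_j)\subset[\xi(u_0)-\delta,\,\xi(u^*)]$. Consider the pushes whose intervals contain a given point $\zeta$. Each has $\xi(p_j)<\zeta$, and $\xi>\zeta$ on $J_j$. Their sets $J_j$ therefore lie in $(p,p+\beta]$, where $p$ is the largest of their $p_j$. By Eq. (13), their weights $F(g_j)$ sum to at most 1. Integrating over $\zeta$ gives

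$$\sum_jF(g_j)(\delta-\iota_j)\le\xi(u^*)-\xi(u_0)+\delta .$$

With $T=\sum\beta_j$, Eq. (14) now yields $v^*\le\mu T/\beta+\kappa\delta$.

Finally, $u^*-u_0\le T$ and $\xi(u^*)-\xi(u_0)\le T/\kappa$. By Eq. (6), the $s_j$ lie in an interval of length $\beta+TR/\eta$. So (S4) gives $T\le n(\beta/R+\rho T/\eta)$. For $n\rho<\eta$, it follows that

$$\lambda\le\frac{V_n}{n}\le\frac{\mu}{R(1-n\rho/\eta)}+\frac{\kappa\delta}{n}.$$

Let $\rho\downarrow0$, and then $n\to\infty$. ∎

## V. Tightness of the Bounds

The scenario of [1] follows the first bit of the flow, which cannot be delayed when $\delta\ge\sigma$. For a burst to outlast the advantage, through traffic must occupy the link while the burst waits. The scenarios below keep such traffic in place at every node.

**Theorem 3 (Matching Lower Bounds).** *Let $0<\delta<\delta^*$, $K=\lceil\sigma/(\rho\delta)\rceil$, and $\kappa_0=(1-r)/r$. For all integers $H,k\ge1$,*

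$$\frac{V_H}{H}\ge\lambda_K:=\frac{U}{r+(1-r)K}, \tag{15}$$

$$\frac{V_H}{H}\ge\mu_k:=\frac\sigma k-\frac{\kappa_0}{k}\Big[\delta-\sigma+\frac\sigma k\Big]_+ . \tag{16}$$

*The scenario for Eq. (16) uses one burst per node. Together with Theorem 2, these bounds give:*

*(a) $\Lambda/7\le\lambda\le7\Lambda$.*

*(b) If $\rho>(1-r)/2$, then $\lim_{\delta\uparrow\delta^*}\lambda/U=1/(2-r)$.*

*(c) If $\delta\ge\sigma$ and $\delta>r\delta^*$, then Eq. (2) holds.*

This settles the critical advantage. For $\delta\ge\delta^*$, Lemma 1 gives $W_H\le\sigma_0/r$ and $B_H\le\sigma_0$ for every $H$. For $\delta<\delta^*$, we have $W_H\ge H\Lambda/7$ and $B_H\ge rH\Lambda/7$.

For fixed $\rho>0$, the slope $\lambda$ vanishes linearly at $\delta^*$. The limit in Eq. (2), on the other hand, has infinitely many linear pieces. It vanishes quadratically, like $U^2/(4r(1-r)\sigma)$.

*Proof.* We use $a_h\ge a_{h-1}$ and the following consequence of Eq. (3). If node $h$ receives a burst $\sigma$ at time $s$, and $y\le x$, then

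$$a_{h-1}(y)\ge s,\quad a_{h-1}(x)\ge s+\delta\quad\Longrightarrow\quad a_h(x)\ge s+\sigma+x-y. \tag{17}$$

For Eq. (15), let $g=K\lambda_K$ and $m=\delta-\sigma+g$. Then $\sigma-\kappa_0m=\lambda_K<\sigma$, so $m>0$. For integers $i,j$, define

$$t(j,i)=j(\delta+g)+ig=\frac{jm}{r}+(j+Ki)\lambda_K .$$

Node $h$ receives a burst $\sigma$ at time $t(j-1,i)$ for each pair with $j+Ki=h$. Its bursts are $K(\delta+g)-g\ge\sigma/\rho$ apart, so they conform to the envelope.

We claim that $a_h(jm)\ge t(j,i)$ whenever $j+Ki\le h$. For $h=0$, this follows from the second expression for $t(j,i)$. For $j+Ki=h\ge1$, the inductive hypothesis gives

$$a_{h-1}((j-1)m)\ge t(j-1,i),\qquad a_{h-1}(jm)\ge t(j,i-1)=t(j-1,i)+\delta .$$

By Eq. (17), $a_h(jm)\ge t(j-1,i)+\sigma+m=t(j,i)$. The pair $(j,i)=(H,0)$ gives a delay of at least $H\lambda_K$. Its derivation uses finitely many bursts, and the others can be omitted.

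For Eq. (16), assume $\mu_k>0$. Let $g=\sigma/k$ and $m=[\delta-\sigma+g]_+/k$, so that $\mu_k=g-\kappa_0m$. Node $h$ receives one burst, at time $s=(h-k)(m+g)$. We claim that

$$a_h(x)\ge x+ig\quad\text{for all integers } i\le h\text{ and all }x\ge im .$$

For $h=0$, we have $x/r-x\ge i\kappa_0m\ge ig$, because $i\le0$. For $i=h\ge1$, take $y=(h-k)m$ and $x\ge hm$. By induction, $a_{h-1}(y)\ge s$ and

$$a_{h-1}(x)\ge hm+(h-1)g=s+km+\sigma-g\ge s+\delta .$$

Eq. (17) gives $a_h(x)\ge x+hg$. Bit $Hm$ is therefore delayed by at least $H\mu_k$.

For (a), write $\mu_k=g\min\{1,(\nu-\kappa_0g)/\sigma\}$ with $g=\sigma/k$. The parabola $g(\nu-\kappa_0g)/\sigma$ has its maximum $U\chi_1/4$ at $g^\circ=U/(2(1-r))$. If $\sigma\ge2g^\circ/3$, some $\sigma/k$ lies in $[2g^\circ/3,\,4g^\circ/3]$, and then $\mu_k\ge\min\{U/3,\,2U\chi_1/9\}$. Otherwise $\kappa_0\sigma<\nu/3$, and $\mu_1\ge2U/3$. In both cases,

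$$\max_k\mu_k\ge\tfrac29\,U\min\{1,\chi_1\}. \tag{18}$$

This suffices when $\chi_1>1$. If $\chi_1\le1$, then $U\le\sigma/4$ and $(1-r)\delta\ge3\sigma/4$. Hence

$$r+(1-r)K\le1+\frac{(1-r)\sigma}{\rho\delta}\le1+\frac4{3\chi_2},$$

and $\lambda_K\ge\frac37U\min\{1,\chi_2\}$. Combining the two estimates gives $\Lambda\le(\frac92+\frac73)\lambda<7\lambda$.

For (b), $\sigma/(\rho\delta)$ tends to $(1-r)/\rho\in(1,2)$, so eventually $K=2$ and $\lambda_K=U/(2-r)$. For (c), when $\delta\ge\sigma$, the number $\mu_k$ is the $k$-th term in Eq. (2). ∎

## VI. Statistical Cross Traffic

We now let each cross flow have exponentially bounded burstiness (EBB) [13] with fixed parameters $\rho,\alpha,M>0$:

$$\mathsf P\big(X_h[s,t]>\rho(t-s)+z\big)\le Me^{-\alpha z},\qquad s\le t,\ z\ge0 .$$

The through flow keeps its envelope $\sigma_0+rt$, with $r+\rho<1$. As in [1], no independence is assumed. Let $W(t)=\inf\{s\ge0:A_H(t+s)\ge A_0(t)\}$.

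**Theorem 4 (Logarithmic Threshold).** *Let $\delta=c\ln H$ with $c>0$ fixed, and let $c^*=1/(\alpha(1-r))$.*

*(a) If $c>c^*$, then $\mathsf P(W(t)>2\sigma_0/r)\to0$ as $H\to\infty$, uniformly in $t$ and over all admissible traffic.*

*(b) If $c<c^*$, there is a constant $c'>0$ with the following property. For every large $H$, there are stationary EBB cross flows under which a through flow of constant rate $r$ has, with probability one, $W(t)\ge c'H\ln H$ for all large $t$.*

At a fixed violation probability, [1] bounds the delay by $O(H\log H)$. The worst case thus passes from bounded delay to the largest possible order at $c^*$. In terms of path length, a large advantage $\delta$ protects a flow over $\exp((1+o(1))\alpha(1-r)\delta)$ links.

*Proof.* For (a), choose $r'\in(r,1-\rho)$ with $\omega:=\alpha(1-r')c>1$, and take $\ell_h$ from Eq. (5). Let

$$Y_h(\Theta)=\sup_{|t'-t|\le\Theta}\ell_h(t'),\qquad Y=\sum_hY_h .$$

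Round the intervals in the definition of $\ell_h$ outward to integers. Since $1-r'>\rho$, the union bound gives a constant $M'$ such that, for large $H$,

$$\mathsf P(Y_h(\Theta)>z)\le M'\Theta H^{-\omega}e^{-\alpha z},\qquad \Theta\ge1,\ z\ge0 .$$

In particular, $\mathsf P(Y(1)>0)=O(H^{1-\omega})$. Fix $\vartheta\in(1/\omega,1)$. A probability is at most its $\vartheta$-th power, so integrating over $z$ gives $\mathsf EY(\Theta)=O(\Theta^\vartheta H^{1-\omega\vartheta})$.

If $W(t)>2\sigma_0/r$, some bit $x<A_0(t)$ has $w:=a_H(x)-t>2\sigma_0/r$. Iterating Eq. (5) gives bits $x=x_H\ge\dots\ge x_0$ with

$$a_H(x)\le a_0(x_0)+\frac{x-x_0}{r'}+\sum_h\ell_h(a_{h-1}(x_h)).$$

Put $\tau=t-a_0(x_0)$. Then $x-x_0\le\sigma_0+r\tau$, and all times $a_{h-1}(x_h)$ lie in $[t-\tau,t+w]$. With $\Theta=\max\{\tau,w\}$ and $\gamma=\min\{\frac12,1-r/r'\}$, it follows that

$$Y(\Theta)\ge\frac w2+\Big(1-\frac r{r'}\Big)\tau\ge\gamma\Theta>0 .$$

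Thus either $Y(1)>0$, or $Y(2^i)\ge\gamma2^{i-1}$ for some $i\ge1$. By Markov's inequality, these events have total probability $O(H^{1-\omega\vartheta})$, which tends to zero.

For (b), take $\sigma=c_1\ln H$ with $(1-r)c<c_1<1/\alpha$. Then $U$ is a positive multiple of $\ln H$, and $\chi_1$ does not depend on $H$. By Eqs. (16) and (18), one burst per node delays some bit $x$ by at least $2\Pi$, where $\Pi=c'H\ln H$. All bits in $[x,x+r\Pi]$ are then delayed by at least $\Pi$.

Repeat the bursts with period $\Pi$, and shift them by a common phase that is uniform on $[0,\Pi]$. These cross flows are stationary on $[0,\infty)$. By monotonicity, every bit from some point on is delayed by at least $\Pi$.

For large $H$ we have $\Pi\ge2\sigma/\rho$. The event $X_h[s,t]>\rho(t-s)+z$ then requires $z<\sigma$, $t-s<\sigma/\rho$, and a burst in $[s,t]$. Its probability is at most $\sigma/(\rho\Pi)=O(1/H)$. For large $H$, this is below $MH^{-\alpha c_1}=Me^{-\alpha\sigma}$, so the cross flows are EBB. ∎

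## VII. Evaluation

Consider 100 Mbps links, a 30 Mbps through flow, and cross bursts of 300 Kb. Then $r=0.3$, $\sigma=3$ ms, and $\delta^*\approx4.29$ ms. With 40 Mbps of cross traffic, the bounds of [1] place the critical advantage between 3 ms and 7.5 ms.

The table evaluates the formulas for the delay per link, in ms. The lower bound of [1] is zero in every row.

| $\delta$ (ms) | Upper bound of [1], $\rho=0.4$ | Service curve slope $U$ | Lower bound (15), $\rho=0.4$ | Limit (2), $\rho\downarrow0$ |
|---|---|---|---|---|
| 3.0 | 1.80 | 0.90 | 0.375 | 0.320 |
| 3.5 | 1.60 | 0.55 | 0.229 | 0.120 |
| 4.0 | 1.40 | 0.20 | 0.117 | 0.0159 |
| 4.2 | 1.32 | 0.06 | 0.035 | 0.00143 |
| 5.0 | 1.00 | 0 | 0 | 0 |

The rate of the cross traffic affects neither $U$ nor $\delta^*$, yet it has a large effect on a long path. At $\delta=4.2$ ms, the slope $U$ is within a factor 1.7 of the worst case for $\rho=0.4$. For very light cross traffic, it is too large by a factor of 42.

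## VIII. Conclusions

On a path of identical fluid links with leaky-bucket traffic, delay stops accumulating exactly when the deadline advantage reaches $\sigma/(1-r)$. Below this value, a burst leaves a gap in the flow that can absorb part of the next burst. The delay per link therefore depends on how soon the cross flows can send again, which the convolution of service curves does not capture. We determined this delay within a constant factor for all parameters, and exactly in two limits. Its exact value for general $\rho$ and $\delta$ remains open, as do the extensions to unequal links and to packets.
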